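# A RANK CRITERION FOR THE STEIN EFFECT, AND LIMITS OF RISKS RATIOS, IN GAUSSIAN CONCENTRATION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a normal mean in dimension $p\ge3$, from at least two observations, when the inverse covariance matrix is only known to lie in a given linear space. Gaussian graphical models are the main example. Under the balanced loss, which includes squared error, we prove that the sample mean is inadmissible if and only if the extended maximum likelihood estimate of the covariance has rank at least three with positive probability. With three observations, two classes of graphs then behave in opposite ways. On forests of bounded degree, an explicit estimator is minimax for all large $p$. It attains the James-Stein limit of the risks ratio when the covariance matrices have bounded condition numbers and the signal-to-noise ratio converges. On the square lattice the sample mean is inadmissible, yet at diagonal covariance matrices the risks ratio of every minimax estimator tends to one.

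*Key words and phrases.* Admissibility, balanced loss function, Gaussian graphical model, matrix completion, minimaxity, risks ratio.

*2020 Mathematics Subject Classification.* Primary: 62C15. Secondary: 62C20, 62H22.

## 1. Introduction

Stein [19] and James and Stein [17] discovered that the usual estimator $X$ of the mean of $N_p(\theta,I_p)$ can be uniformly improved exactly when $p\ge3$. Casella and Hwang [10] measured the improvement: if $\|\theta\|^2/p\to c$, the risk of the James-Stein estimator divided by that of $X$ tends to $c/(1+c)$. Hamdaoui, Benkhaled and Terbeche [16] asked whether these facts are stable when the covariance $\sigma^2I_p$ is estimated, possibly from a fixed number of degrees of freedom, and the loss is balanced with weight $\omega$. They proved that domination persists, and that the ratio tends to $(\omega+c)/(1+c)$ when the degrees of freedom also grow. Their model has one nuisance parameter. This leaves open how much must be known about the covariance for a sample of fixed size to permit any improvement.

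Earlier work gives sufficient conditions in particular models. Berger and Bock [3] treated unknown diagonal covariances. For an unrestricted covariance, Berger et al. [4] and Gleser [14] improved on $X$ under squared error, using a nonsingular Wishart matrix. Chételat and Wells [11] (see also the correction [13]) allowed a singular Wishart matrix of rank at least three, under the invariant loss.

These covariance structures are all *linear concentration models* in the sense of Anderson [2], as are the graphical models of Dempster [12]. A separate literature asks when the maximum likelihood estimator (MLE) of the covariance exists in such a model. It relates that question to matrix completion and rigidity; see Buhl [9], Sturmfels and Uhler [21], Uhler [22], Gross and Sullivant [15] and the survey of Bernstein [5]. We know of no published work connecting it with admissibility.

In this work we settle the admissibility of the sample mean in every linear concentration model with $p\ge3$, for every sample size $n+1\ge2$. Let $\widehat\Sigma$ be the MLE of the covariance, extended by a limit when it does not exist. Theorem 3.1 states that

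$$X\text{ is inadmissible}\iff \mathbb P(\operatorname{rank}\widehat\Sigma\ge3)>0,$$

and that every minimax estimator equals $X$ almost surely on the event $\{\operatorname{rank}\widehat\Sigma\le2\}$. So the dimension that matters in Stein's theorem is the rank of the fitted covariance. The condition always holds with four or more observations. With two or three, it depends on the geometry of the model.

The rank also bounds the size of the improvement. With three observations on the square lattice, $X$ is inadmissible, but every minimax estimator has limiting risks ratio $1$ at diagonal covariances (Theorem 4.1). On forests of bounded degree, three observations give a minimax estimator with the full limit $(\omega+c)/(1+c)$, provided that the true covariances have bounded condition numbers and $\|\theta\|^2/\operatorname{tr}\Sigma\to c$ (Theorem 4.2).

We borrow Blyth's method [6], in the form of Brown and Hwang [8], and Gleser's idea [14] of generating an estimator from a seed function. Two steps are specific to this paper. The first averages Blyth's bound over fitted covariances. The second derives, from a completion of rank at least three, a bound on the direction of a residual which is uniform over the whole model.

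Section 2 contains preliminaries. Section 3 proves the criterion and applies it to undirected and directed graphs. Section 4 treats limits of risks ratios, and Section 5 compares some examples. A lemma on semialgebraic functions is left to the Appendix.

## 2. Preliminaries

Throughout, $p\ge3$ and $n\ge1$. We observe $X\sim N_p(\theta,\Sigma)$ and an independent $p\times n$ matrix $Y$ with independent $N_p(0,\Sigma)$ columns $Y_1,\dots,Y_n$. This is the canonical form of a sample of size $n+1$ with sample mean $X$. Put $S=YY^\top$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues.

Let $\mathcal L$ be a linear space of symmetric matrices containing a positive definite one. The parameters are $\theta\in\mathbb R^p$ and

$$\Sigma\in\mathcal M=\{K^{-1}:K\in\mathcal L,\ K\succ0\}.$$

For $0\le\omega<1$, the risk of an estimator $\delta(X,Y)$ under the balanced loss is

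$$R_\omega(\delta)=E\left[\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\right].\tag{2.1}$$

Write $\delta=X-(1-\omega)g(X,Y)$ and define the gain $D(g)=\operatorname{tr}\Sigma-E\|X-g-\theta\|^2$, which is concave in $g$. Expanding the squares gives the known reduction (see [18])

$$\frac{R_\omega(\delta)}{R_\omega(X)}=1-(1-\omega)\frac{D(g)}{\operatorname{tr}\Sigma}.\tag{2.2}$$

For each fixed $\Sigma$, the estimator $X$ is minimax with constant risk. Hence $\delta$ is minimax for the normalized risk $R_\omega/\operatorname{tr}\Sigma$ exactly when $D(g)\ge0$ on $\mathbb R^p\times\mathcal M$. We use *minimax* in this sense.

We need the following facts from [7, Chapters 2 and 9].

- Sets and maps defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic set differs from its interior by a null set.
- A semialgebraic map on an open set is $C^1$ outside a relatively closed semialgebraic set of smaller dimension.
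- A bounded semialgebraic function on $(0,1)$ has a limit at $0$.
- If $A$ is semialgebraic and nonempty, then $\dim(\overline A\setminus A)<\dim A$.

**Definition 2.1.** A *completion* of $S$ is a matrix $H\succeq0$ such that $\operatorname{tr}(KH)=\operatorname{tr}(KS)$ for all $K\in\mathcal L$. We denote by $d(Y)$ the largest rank of a completion.

For $\varepsilon>0$, the strictly concave function $\log\det K-\operatorname{tr}K(S+\varepsilon I)$ has a unique maximizer among the positive definite $K\in\mathcal L$. Its inverse $\Sigma_\varepsilon(Y)$ is the unique element of $\mathcal M$ with

$$\operatorname{tr}K\Sigma_\varepsilon(Y)=\operatorname{tr}K(S+\varepsilon I)\quad\text{for all }K\in\mathcal L.\tag{2.3}$$

**Lemma 2.1.** *The limit $\widehat\Sigma(Y)=\lim_{\varepsilon\to0}\Sigma_\varepsilon(Y)$ exists and is semialgebraic in $Y$. It is a completion of rank $d(Y)$, and its range contains the columns of $Y$.*

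*Proof.* By (2.3), $\Sigma_\varepsilon(Y)$ is semialgebraic in $(\varepsilon,Y)$. Taking one $K\succ0$ in (2.3) shows that it is bounded as $\varepsilon\to0$. So the limit exists, is semialgebraic and is a completion. For any completion $H$, (2.3) with $K=\Sigma_\varepsilon^{-1}$ gives $\operatorname{tr}(\Sigma_\varepsilon^{-1}H)=\operatorname{tr}(\Sigma_\varepsilon^{-1}S)\le p$. Thus $H\preceq p\Sigma_\varepsilon$, and so $H\preceq p\widehat\Sigma$. This applies in particular to $H=S$. □

When the MLE of $\Sigma$ exists, it equals $\widehat\Sigma/(n+1)$. We ignore this factor and call $\widehat\Sigma$ the extended MLE.

The next identity is a version of the seed-function method of [14] which does not require $S$ to be invertible.

**Lemma 2.2.** *Let $f_1,\dots,f_n$ be real functions of $(x,Y)$, locally Lipschitz on $\{x\ne0\}$. Suppose that $|f_j|$, $\|Y\|\|\nabla_{Y_j}f_j\|$ and $\|x\|\|\nabla_xf_j\|$ are almost everywhere at most $C\|Y\|^3/\|x\|$. Then $g=\sum_j\nabla_{Y_j}f_j$ satisfies*

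$$D(g)=E\Big[2\sum_j\langle Y_j,\nabla_xf_j\rangle-\|g\|^2\Big].$$

*Proof.* Stein's identity [20], applied first in $Y_j$ and then in $X$, gives

$$E\langle X-\theta,\nabla_{Y_j}f_j\rangle=E\left[f_j\,(X-\theta)^\top\Sigma^{-1}Y_j\right]=E\langle Y_j,\nabla_xf_j\rangle.$$

The singularity at $x=0$ is harmless, since almost every line misses it and $E\|X\|^{-2}<\infty$. Finally, $D(g)=E[2\langle X-\theta,g\rangle-\|g\|^2]$. □

A *cutoff with constant $M$* is a locally Lipschitz function $\chi(Y)\in[0,1]$ on $\{Y\neq0\}$, positively homogeneous of degree $0$, with $\|Y\|\|\nabla\chi\|\le M$ almost everywhere. From now on,

$$M_1=2M+4,\qquad y=Y_1,\qquad u=\frac{\langle x,y\rangle}{\|x\|\|y\|}.$$

For a continuous, piecewise $C^1$ function $\kappa$ on $[-1,1]$, put

$$g_{\chi,\kappa}=\nabla_y\frac{\chi^2\|y\|^3\kappa(u)}{\|x\|},\qquad q_\kappa(u)=(1-u^2)\kappa'(u)-u\kappa(u).$$

**Lemma 2.3.** *For all $\theta$ and $\Sigma$,*

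$$D(g_{\chi,\kappa})\ge E\left[\frac{\chi^2\|y\|^4}{\|X\|^2}\Big(2q_\kappa(u)-\big(|\kappa'(u)|+M_1|\kappa(u)|\big)^2\Big)\right].$$

*Proof.* Differentiation gives

$$\Big\langle y,\nabla_x\frac{\kappa(u)}{\|x\|}\Big\rangle=\frac{\|y\|\,q_\kappa(u)}{\|x\|^2},\tag{2.4}$$

$$g_{\chi,\kappa}=\frac{\chi^2\|y\|^2\kappa'(u)}{\|x\|}\Big(\frac{x}{\|x\|}-u\frac{y}{\|y\|}\Big)+\frac{\kappa(u)}{\|x\|}\nabla_y(\chi^2\|y\|^3).\tag{2.5}$$

The vector in parentheses has norm at most $1$, and $\|\nabla_y(\chi^2\|y\|^3)\|\le M_1\chi\|y\|^2$. Apply Lemma 2.2 with $f_j=0$ for $j\ge2$. □

## 3. Admissibility and Minimaxity

### 3.1. Samples on which no improvement is possible

**Lemma 3.1.** *Fix $b,\rho>0$. There is a function $e(t)$, depending only on $p,b,\rho$ and tending to $0$ as $t\to0$, with the following property. If $\Sigma\succ0$, $\lambda_1(\Sigma)\le b$, $\lambda_3(\Sigma)\le t$, and $D(g)\ge0$ at $(\theta,\Sigma)$ for every $\theta$, then*

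$$E_\Sigma\int_{\|x\|\le\rho}\|g(x,Y)\|^2dx\le e(t).$$

*Proof.* Let $\psi$ be Lipschitz with compact support, and let $m$ be the convolution of $\psi^2$ with the $N_p(0,\Sigma)$ density. Since $D(g)\ge0$, we have $E\|g\|^2\le4\operatorname{tr}\Sigma$ for every $\theta$. Integrating $D(g)\ge0$ against $\psi(\theta)^2d\theta$ gives

$$E_\Sigma\int\|g\|^2m\,dx\le-2E_\Sigma\int\langle g,\Sigma\nabla m\rangle\,dx,$$

with finite left side. Two uses of the Cauchy-Schwarz inequality yield

$$E_\Sigma\int\|g\|^2m\le4\int\frac{\|\Sigma\nabla m\|^2}{m}\le16\int\|\Sigma\nabla\psi\|^2\le16b\int\nabla\psi^\top\Sigma\nabla\psi.\tag{3.1}$$

In an eigenbasis of $\Sigma$, take $\psi=\psi_1(\theta_1,\theta_2)\psi_2(\theta_3,\dots,\theta_p)$, each factor being $1$ on the ball of radius $\rho'=\rho+\sqrt{2pb}$. Markov's inequality gives $m(x)\ge1/2$ for $\|x\|\le\rho$. The last integral in (3.1) is at most

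$$b\int\|\nabla\psi_1\|^2\int\psi_2^2+t\int\psi_1^2\int\|\nabla\psi_2\|^2.$$

Fix $\psi_2$. Let $\psi_1=\log(T/r)/\log(T/\rho')$ at radius $r\in[\rho',T]$, and $\psi_1=0$ beyond. Then $\int\|\nabla\psi_1\|^2=2\pi/\log(T/\rho')$. Choose $T$ large, and then $t$ small. □

As $\Sigma$ degenerates, the law of $Y$ concentrates near a null set. So Lemma 3.1 does not by itself determine a measurable function $g$. The next result overcomes this, for any family of covariance matrices.

**Proposition 3.1.** *Let $U\subset\mathbb R^{p\times n}$ be open and semialgebraic, and let $\Sigma_\varepsilon(Y)\succ0$ be any semialgebraic map on $(0,1)\times U$. Suppose that, for each $Y\in U$, it tends as $\varepsilon\to0$ to a matrix $\Sigma_0(Y)$ of rank at most two whose range contains the columns of $Y$. If $D(g)\ge0$ for every $\theta$ at each of the covariances $\Sigma_\varepsilon(Y)$, then $g=0$ almost everywhere on $\mathbb R^p\times U$.*

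*Proof.* Put $A_\varepsilon=\Sigma_\varepsilon^{1/2}$. By Lemma 6.1, almost every point of $U$ is the center of a closed ball $O$ on which $A_0$ is $C^1$ of constant rank and $A_\varepsilon\to A_0$ in $C^1(O)$. Let $O'$ be the concentric ball of half the radius.

For $Y'\in O$, put $Z(Y')=A_0(Y')^+Y'$, where $+$ denotes the Moore-Penrose inverse. This map is $C^1$, and the range assumption gives $A_0(Y')Z(Y')=Y'$. For a $p\times n$ matrix $W$, define

$$\Psi_{\varepsilon,W}(Y')=A_\varepsilon(Y')\big(Z(Y')+W\big).$$

As $(\varepsilon,W)\to0$, this map tends to the identity in $C^1(O)$. So there are $\varepsilon_0,w_0>0$ such that, for $\varepsilon<\varepsilon_0$ and $\|W\|<w_0$, it is injective, its Jacobian lies in $(0,2]$, and its image contains $O'$.

Let $G(Y)=\int_{\|x\|\le\rho}\|g(x,Y)\|^2dx$. Under the covariance $\Sigma_\varepsilon(Y')$, the matrix $Y$ is $A_\varepsilon(Y')$ times a standard Gaussian matrix. The standard Gaussian density is bounded below at the points $Z(Y')+W$. Hence, with $c_1,c_2>0$ independent of $\varepsilon$,

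$$\int_OE_{\Sigma_\varepsilon(Y')}[G(Y)]\,dY'\ge c_1\int_{\|W\|<w_0}\int_OG(\Psi_{\varepsilon,W}(Y'))\,dY'\,dW\ge c_2\int_{O'}G.\tag{3.2}$$

Uniformly on $O$, $\lambda_1(\Sigma_\varepsilon)$ stays bounded and $\lambda_3(\Sigma_\varepsilon)\to0$. By Lemma 3.1 the left side tends to $0$, so $G=0$ almost everywhere on $O'$. Countably many such balls cover almost all of $U$, and $\rho$ is arbitrary. □

### 3.2. Construction of a dominating estimator

The law of $Y$ is equivalent to Lebesgue measure, so the condition $\mathbb P(d(Y)\ge3)>0$ does not depend on $\Sigma$. We show that, under this condition, a suitably weighted residual cannot concentrate near any line, however degenerate $\Sigma\in\mathcal M$ may be.

**Lemma 3.2.** *If $\mathbb P(d(Y)\ge3)>0$, there are a cutoff $\chi\not\equiv0$ and a constant $C_0$ such that, for all $\Sigma\in\mathcal M$, all fixed $x\ne0$ and $k\in\{2,4\}$,*

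$$E_\Sigma\left[\chi^2\|y\|^k(1-u^2)^{-3/4}\right]\le C_0\,E_\Sigma\left[\chi^2\|y\|^k\right].$$

*Proof. Step 1: coordinates.* Choose $Y^\circ$, with nonzero first column, near which $\widehat\Sigma$ is $C^1$ of constant rank $d\ge3$. Let the columns of $F_0$ be an orthonormal basis of the range of $\widehat\Sigma(Y^\circ)$. Put $B^\circ=F_0^\top Y^\circ$ and $\mathcal N=\{a\in\mathbb R^{p\times n}:F_0^\top a=0\}$. For $a$ in a small neighborhood $\mathcal A$ of $0$ in $\mathcal N$, define

$$H_a=F_0^\top\widehat\Sigma(Y^\circ+a)F_0,\qquad F_a=\widehat\Sigma(Y^\circ+a)F_0H_a^{-1}.$$

We may assume $H_a\succeq c_0I_d$ with $c_0>0$. The columns of $F_a$ span the range of $\widehat\Sigma(Y^\circ+a)$, and $F_0^\top F_a=I_d$. So every $v$ in that range satisfies $v=F_aF_0^\top v$. By Lemma 2.1,

$$Y^\circ+a=F_aB^\circ,\qquad\widehat\Sigma(Y^\circ+a)=F_aH_aF_a^\top.\tag{3.3}$$

Put $\Phi(a,B)=F_aB$ for $B\in\mathbb R^{d\times n}$. By (3.3), its derivative at $(0,B^\circ)$ is the isomorphism $(a,B)\mapsto a+F_0B$. After shrinking $\mathcal A$, it is therefore a diffeomorphism on $\mathcal A\times\mathcal B$, where $\mathcal B$ is a small ball around $B^\circ$ on which the first column $B_1$ stays away from $0$.

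Let $\mathcal C$ be the open cone generated by $\mathcal B$. Since $\Phi$ is linear in $B$ and $B=F_0^\top\Phi(a,B)$, the map $\Phi$ is a diffeomorphism of $\mathcal A\times\mathcal C$ onto an open cone. Its absolute Jacobian $J(a,B)$ is homogeneous in $B$ of degree $n(p-d)$. (If $d=p$, the variable $a$ is absent.) Define

$$\chi(\Phi(a,B))=\chi_1(a)\chi_2(B/\|B\|),$$

and $\chi=0$ outside the image of $\Phi$. Here $\chi_1,\chi_2$ are nonzero smooth functions with values in $[0,1]$, compactly supported in $\mathcal A$ and in $\mathcal C\cap\{\|B\|=1\}$ respectively. This $\chi$ is a cutoff.

*Step 2: a comparison uniform over the model.* Let $K=\Sigma^{-1}\in\mathcal L$ and $Q_a=F_a^\top KF_a\succ0$. Since $\widehat\Sigma$ is a completion, (3.3) gives

$$\operatorname{tr}(Q_aB^\circ B^{\circ\top})=\operatorname{tr}(Q_aH_a)\ge c_0\operatorname{tr}Q_a.$$

We may take $\mathcal B$ so small that $\|BB^\top-B^\circ B^{\circ\top}\|\le c_0/2$ on it. Then there is $c_1>0$, independent of $K$ and $a$, with

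$$c_1\operatorname{tr}Q_a\le\operatorname{tr}(Q_aBB^\top)\le\operatorname{tr}Q_a\qquad(B\in\mathcal C,\ \|B\|=1).\tag{3.4}$$

Let $\varphi(Y)\ge0$ be homogeneous of degree $0$. Changing variables and integrating out $\|B\|$, we get

$$E_\Sigma[\chi^2\|y\|^k\varphi]=C_{K,k}\int\chi_1(a)^2\int_{\|B\|=1}\frac{\chi_2(B)^2\,\|F_aB_1\|^k\,J(a,B)\,\varphi(F_aB)}{\operatorname{tr}(Q_aBB^\top)^{(np+k)/2}}\,dB\,da.$$

On the support, $\|F_aB_1\|$ and $J$ are bounded above and away from $0$. By (3.4), the expectation is therefore comparable, with constants independent of $K$ and $\varphi$, to

$$C_{K,k}\int\frac{\chi_1(a)^2}{(\operatorname{tr}Q_a)^{(np+k)/2}}\left(\int_{\|B\|=1}\chi_2(B)^2\varphi(F_aB)\,dB\right)da.$$

For $\varphi=1$ the inner integral is a positive constant. It remains to bound it, uniformly in $a$ and $x$, for $\varphi=(1-u^2)^{-3/4}$.

*Step 3: use of $d\ge3$.* We have

$$(1-u^2)\|F_aB_1\|^2=\|F_aB_1\|^2-\langle F_aB_1,x/\|x\|\rangle^2.$$

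The right side is a nonnegative quadratic form in $B_1\in\mathbb R^d$. Since $F_0^\top F_a=I_d$, it is at least $\|B_1\|^2$ when $B_1\perp F_a^\top x$. So at least $d-1\ge2$ of its eigenvalues are at least $1$. On the support it follows that

$$1-u^2\ge c_2\big(\langle B_1,v\rangle^2+\langle B_1,v'\rangle^2\big)$$

for a constant $c_2>0$ and an orthonormal pair $v,v'$ depending on $a$ and $x$. The power $-3/4$ of the right side is integrable over the sphere $\|B\|=1$, because $r^{-3/2}$ is locally integrable in the plane. By rotation invariance, the integral does not depend on $v,v'$. □

**Proposition 3.2.** *If $\mathbb P(d(Y)\ge3)>0$, there is $g$ with $D(g)>0$ at every point of $\mathbb R^p\times\mathcal M$.*

*Proof.* Take $\chi$ from Lemma 3.2. Write $z=1-u^2$, and for $0<\eta\le1$ let $\kappa(u)=u/\sqrt{z+\eta^2}$. Then

$$q_\kappa(u)=\frac{z}{\sqrt{z+\eta^2}}-\frac{u^2\eta^2}{(z+\eta^2)^{3/2}}\ge\frac z{\sqrt2}-\sqrt\eta\,z^{-3/4}.$$

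Fix $x\ne0$, and weight the law of $Y$ by $\chi^2\|y\|^k$. Under the resulting probability, the mean of $z^{-3/4}$ is at most $C_0$. By Jensen's inequality, the mean of $z$ is at least $C_0^{-4/3}$. We can thus fix $\eta$ and $\gamma>0$ so that

$$E_\Sigma[\chi^2\|y\|^kq_\kappa(u)]\ge\gamma E_\Sigma[\chi^2\|y\|^k]\qquad(\Sigma\in\mathcal M,\ x\ne0,\ k=2,4).\tag{3.5}$$

The functions $\kappa$ and $\kappa'$ are bounded, and $X$ is independent of $Y$. For $t>0$, Lemma 2.3 gives

$$D(g_{\chi,t\kappa})\ge(2t\gamma-Ct^2)\,E[\chi^2\|y\|^4]\,E\|X\|^{-2},$$

with $C$ independent of the parameters. Take $t=\gamma/C$. □

### 3.3. The rank criterion

**Theorem 3.1.** *Consider any linear concentration model, with $p\ge3$, $n\ge1$ and the risk (2.1).*

i) *Every minimax estimator equals $X$ almost surely on the event $\{\operatorname{rank}\widehat\Sigma\le2\}$.*

ii) *The estimator $X$ is inadmissible if and only if $\mathbb P(\operatorname{rank}\widehat\Sigma\ge3)>0$. In that case some estimator has strictly smaller risk at every $(\theta,\Sigma)\in\mathbb R^p\times\mathcal M$.*

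*Proof.* By (2.2), it suffices to consider gains. For i), apply Proposition 3.1 to the matrices in (2.3), with $U$ the interior of $\{d\le2\}$. Lemma 2.1 supplies its hypotheses. If $d\le2$ almost surely, i) shows that $X$ is admissible. Otherwise Proposition 3.2 applies. □

By the *invariant loss* we mean (2.1) with each $\|v\|^2$ replaced by $v^\top\Sigma^{-1}v$. Formula (2.2) then holds with $p$ in place of $\operatorname{tr}\Sigma$ and with the corresponding gain.

**Theorem 3.2.** *Theorem 3.1 also holds under the invariant loss. Under this loss, every minimax estimator moreover satisfies $\delta-X\in\operatorname{range}\widehat\Sigma$ almost surely.*

*Proof.* Write $K=\Sigma^{-1}$. For nonnegative gain, the argument leading to (3.1) now gives

$$E_\Sigma\int g^\top Kg\;m\,dx\le16\int\nabla\psi^\top\Sigma\nabla\psi.\tag{3.6}$$

As $\|g\|^2\le b\,g^\top Kg$, Lemma 3.1 and Proposition 3.1 remain true. This proves i) and the admissibility half of ii).

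For the other half, take $\chi,\kappa$ as in (3.5) and put $h=\chi^2\|y\|\kappa(u)\,y/\|x\|$. By Stein's identity, the gain of $th$ is $E[2t\operatorname{div}_xh-t^2h^\top Kh]$. By (2.4),

$$\operatorname{div}_xh=\frac{\chi^2\|y\|^2q_\kappa(u)}{\|x\|^2},\qquad h^\top Kh\le\frac{C\chi^2\|y\|^2\operatorname{tr}(KS)}{\|x\|^2}.$$

Polar coordinates for $\Sigma^{-1/2}Y$ give $E[\chi^2\|y\|^2\operatorname{tr}(KS)]=(np+2)E[\chi^2\|y\|^2]$. By (3.5) with $k=2$, the gain is everywhere positive for a small fixed $t>0$.

For the last assertion, construct $O,O',A_\varepsilon,\Psi_{\varepsilon,W}$ from (2.3) as in Proposition 3.1. That construction did not use the bound on the rank. Let $\Pi(Y')$ be the orthogonal projection on $\ker\widehat\Sigma(Y')$, which is $C^1$ on $O$, and put $\tilde g=g/(1+\|g\|)$. Then

$$\|\Pi(Y')\tilde g\|^2\le\|\Pi(Y')A_\varepsilon(Y')\|^2\;g^\top\Sigma_\varepsilon(Y')^{-1}g,$$

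and the first factor on the right tends to $0$ uniformly on $O$. Fix $w<w_0$. By (3.6) and the argument for the first inequality in (3.2), the average over $\|W\|<w$ of

$$\int_O\int_{\|x\|\le\rho}\|\Pi(Y')\,\tilde g(x,\Psi_{\varepsilon,W}(Y'))\|^2dx\,dY'$$

tends to $0$. When $Y=\Psi_{\varepsilon,W}(Y')\in O'$, we have $\|\Pi(Y)-\Pi(Y')\|\le Cw+o(1)$. Since $\|\tilde g\|\le1$, a change of variables gives $\int_{O'}\int_{\|x\|\le\rho}\|\Pi(Y)\tilde g(x,Y)\|^2dx\,dY\le C'w^2$, with $C'$ independent of $w$. Let $w\to0$. □

### 3.4. Graphical models

For a graph $\mathcal G$ on $\{1,\dots,p\}$, the space $\mathcal L$ consists of the symmetric $K$ with $K_{ij}=0$ whenever $i\ne j$ are not adjacent. Let $w_1,\dots,w_p\in\mathbb R^n$ be the rows of $Y$. A completion is the Gram matrix of vectors $v_i$ such that $\|v_i\|=\|w_i\|$ for all $i$, and $\langle v_i,v_j\rangle=\langle w_i,w_j\rangle$ on the edges.

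When $n=2$, call a set of vertices *rigid* if every completion agrees with $S$ on the corresponding principal submatrix. Edges are rigid, and $d(Y)=2$ if the whole vertex set is rigid. Almost surely any two rows are linearly independent, and then two familiar rules hold.

**(R1)** The union of two rigid sets with two common vertices $i,j$ is rigid. Indeed, for $k$ in either set, $v_k$ is the same linear combination of $v_i,v_j$ as $w_k$ is of $w_i,w_j$.

**(R2)** A vertex $k$ with two neighbors $i,j$ in a rigid set can be added to that set. Indeed, $\{i,j,k\}$ is rigid, and (R1) applies.

**Corollary 3.1.** *In the graphical model of $\mathcal G$, with $p\ge3$, the following hold.*

i) *For $n=1$, $X$ is admissible if and only if $\mathcal G$ has at most two connected components.*

ii) *For $n=2$, $X$ is admissible if the vertices can be ordered so that the first two are adjacent and each later one has at least two earlier neighbors. It is inadmissible if $\mathcal G$ is bipartite or is not 2-connected.*

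iii) *For $n\ge3$, $X$ is inadmissible.*

*Proof.* i) Equality in the Cauchy-Schwarz inequality forces adjacent $v_i$ to be parallel. Different components can be placed on orthogonal lines. So $d(Y)$ is almost surely the number of components.

ii) The first claim follows from (R2). If $\mathcal G$ is bipartite, take the rows on one side near $(1,0)$ and those on the other near $(0,1)$, as in [15]. Keeping the diagonal and edge entries of $S$, and putting zeros elsewhere, gives a completion near $I_p$. So $d=p$ on an open set.

If $\mathcal G$ is not 2-connected, it is the union of two subgraphs, each with at least two vertices, which share exactly one vertex $i$. Rotating the vectors of one subgraph about the axis $w_i$ in $\mathbb R^3$ gives a completion of rank three.

iii) Here $d(Y)\ge\operatorname{rank}S\ge3$ almost surely. □

The method also covers Gaussian Bayesian networks, which are in general not linear concentration models. For a directed acyclic graph, the covariances are $(I-B)^{-1}\Lambda(I-B)^{-\top}$, where $\Lambda$ is positive diagonal and $B_{ij}=0$ unless $j$ is a parent of $i$.

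**Corollary 3.2.** *In a Gaussian Bayesian network with $p\ge3$ and the risk (2.1), $X$ is inadmissible if and only if at least three vertices have fewer than $n$ parents.*

*Proof.* Call such vertices free, and number all vertices in a topological order. Suppose that at most two are free. Then $n\le2$. Let $U$ be the set of full measure on which any $n$ rows of $Y$ are linearly independent.

For a vertex $i$ which is not free, define row $i$ of $B(Y)$ by expressing $w_i$ through the rows of its first $n$ parents. Let the other rows of $B(Y)$ be zero. Let $\Lambda_\varepsilon$ equal $1$ at the free vertices and $\varepsilon$ elsewhere. The resulting covariances tend to a matrix of rank at most two. Its range contains the columns of $Y$, because $(I-B)Y$ vanishes outside the free rows. By Proposition 3.1, $X$ is admissible.

Conversely, suppose that three vertices are free. It suffices to improve on a subvector of $X$, which Corollary 3.1 does in each case. If $n=1$, three free coordinates are independent. If $n\ge3$, any three coordinates will do. If $n=2$, let $i$ be the third free vertex. The first $i$ coordinates follow the undirected model in which $1,\dots,i-1$ are all adjacent and $i$ is adjacent only to its parent, if it has one. This graph is not 2-connected. □

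## 4. Limits of Risks Ratios

### 4.1. Lower bounds and the square lattice

**Proposition 4.1.** *In any linear concentration model, a minimax estimator $\delta$ satisfies*

$$\frac{R_\omega(\delta)}{R_\omega(X)}\ge1-(1-\omega)\,\mathbb P_\Sigma(d(Y)\ge3).$$

*Under the invariant loss, the risks ratio of a minimax estimator is at least $1-(1-\omega)E_\Sigma[d(Y)\mathbb I_{d(Y)\ge3}]/p$.*

*Proof.* Theorem 3.1 and independence give $E\|X-g-\theta\|^2\ge\operatorname{tr}\Sigma\cdot\mathbb P(d\le2)$. Now use (2.2). Under the invariant loss, Theorem 3.2 confines $g$ to a subspace which depends only on $Y$ and has dimension $d\,\mathbb I_{d\ge3}$. Given $Y$, the squared $\Sigma^{-1}$-distance from $X-\theta$ to this subspace has mean $p-d\,\mathbb I_{d\ge3}$. □

**Theorem 4.1.** *Let $\mathcal G$ be the $\nu\times\nu$ square lattice, with $p=\nu^2\ge4$ and $n=2$. Then $X$ is inadmissible. However, there are absolute constants $C,c_0>0$ such that every estimator $\delta$ which is minimax in this model satisfies*

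$$1-Ce^{-c_0p^{1/3}}\le\frac{R_\omega(\delta)}{R_\omega(X)}\le1$$

*for all $\theta$ and all diagonal $\Sigma$.*

*Proof.* The lattice is bipartite, so $X$ is inadmissible. By Proposition 4.1, it remains to bound the probability that the lattice is not rigid. We combine Buhl's analysis of cycles [9] with a growth argument from bootstrap percolation [1].

For diagonal $\Sigma$, the lines $\mathbb Rw_i$ are independent and uniform on the projective line. Call a cell of the lattice *ordered* if its four lines occur in the same cyclic order as its vertices, in either orientation.

An ordered cell is rigid. Indeed, after rescaling the rows by nonzero factors, its consecutive vertices are unit vectors with angles satisfying $\angle_{12}+\angle_{23}+\angle_{34}=\angle_{14}<\pi$. A completion preserves these four angles. Equality in the spherical triangle inequality then puts the four vectors on one geodesic, in the same positions.

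Fix the lines at two adjacent vertices of a cell. They cut the projective line into arcs of relative lengths $s$ and $1-s$. The conditional probability that the cell is ordered is $(s^2+(1-s)^2)/2\ge1/4$.

Now consider a rigid rectangle with a side of $k\ge2$ vertices, and the parallel line of $k$ vertices just outside it. If one cell between them is ordered, (R1) and (R2) add the whole line. There are $\lfloor k/2\rfloor$ vertex-disjoint such cells. Given the rows in the rectangle, the probability that none is ordered is at most $(3/4)^{\lfloor k/2\rfloor}$.

Start from an edge and add lines alternately in the two directions. This shows that any square box is rigid on an event which depends only on its own rows and has probability at least

$$\rho_0=\prod_{k\ge2}\big(1-(3/4)^{\lfloor k/2\rfloor}\big)^2>0.$$

Let $\ell=\lceil\nu^{2/3}\rceil$. Except with probability at most $(1-\rho_0)^{\lfloor\nu/\ell\rfloor^2}$, some $\ell\times\ell$ box is rigid. Except with probability at most $2\nu^2(3/4)^{\lfloor\ell/2\rfloor}$, every $2\times\ell$ and every $\ell\times2$ block of vertices contains an ordered cell. When both events occur, the rigid box grows line by line to fill the lattice. The two exceptional probabilities sum to at most $Ce^{-c_0\nu^{2/3}}$. □

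### 4.2. The James-Stein limit on forests

On a tree, two observations permit no improvement at all, by Corollary 3.1. For trees of bounded degree, a third observation already gives the limit found in [16, Theorem 4.1 ii)] for the covariance $\sigma^2I_p$.

**Theorem 4.2.** *Let $n=2$, and let $\mathcal G_p$ be forests on $p$ vertices with degrees at most a fixed $\Delta\ge2$. The estimators $\delta_p$ defined in (4.3) below have the following properties.*

i) *For all large $p$, $R_\omega(\delta_p)<R_\omega(X)$ for every $\theta$ and every $\Sigma$ in the model of $\mathcal G_p$.*

ii) *If the matrices $\Sigma_p$ in these models have bounded condition numbers and $\|\theta_p\|^2/\operatorname{tr}\Sigma_p\to c\in[0,\infty)$, then*

$$\lim_{p\to\infty}\frac{R_\omega(\delta_p)}{R_\omega(X)}=\frac{\omega+c}{1+c}.$$

We first build a cutoff which detects the decay of correlations. Put $\ell=\lceil\log\log p\rceil$ and $\zeta_i=\sqrt p\,w_i/\|Y\|$. For an edge $e=ij$, put

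$$c_e=1-\frac{\det(\zeta_i,\zeta_j)^2}{(1+\|\zeta_i\|^2)(1+\|\zeta_j\|^2)}.$$

Let $\pi_i$ be the largest product of the $c_e$ along a path of $\ell$ edges starting at $i$, with $\pi_i=0$ if there is no such path. Define

$$\Gamma=\frac1p\sum_i\min(\|\zeta_i\|^2,\ell)(1-\pi_i),\qquad\chi=\min\big(1,(100\Gamma-98)^+\big).$$

**Lemma 4.1.** *The function $\chi$ has the following properties.*

a) *It is a cutoff with constant $M=600\,\ell\Delta^{\ell+1}=p^{o(1)}$.*

b) *For all large $p$, every $\Sigma$ in the model and every unit vector $v$,*
$$E[\chi^2\|Y\|^2\,v^\top Sv]\le\tfrac14E[\chi^2\|Y\|^4].$$

c) *Along any sequence of covariances with bounded condition numbers, $\mathbb P(\chi=1)\to1$.*

*Proof.* a) Let $N_i$ be the set of vertices within distance $\ell$ of $i$, so that $|N_i|\le\Delta^{\ell+1}$. The map $\zeta\mapsto\zeta/\sqrt{1+\|\zeta\|^2}$ is 1-Lipschitz into the unit disc. So if each $\zeta_j$ moves by a distance $t_j$, then $c_{ij}$ changes by at most $2(t_i+t_j)$. The $i$th summand of $\Gamma$ then changes by at most $6\ell\sum_{j\in N_i}t_j$. Hence $\Gamma$ changes by at most $6\ell\Delta^{\ell+1}(\sum_jt_j^2/p)^{1/2}$. Finally, the derivative of $Y\mapsto\sqrt p\,Y/\|Y\|$ has operator norm $\sqrt p/\|Y\|$.

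b) Choose a root in each tree. Parametrize $Y$ by the lengths $r_i=\|w_i\|$, the polar angles at the roots, and the differences $\alpha_e$ of polar angles along the edges. In these coordinates the density depends only on $T=((r_i),(\cos\alpha_e))$. Given $T$, the root angles and the signs of the $\alpha_e$ are therefore independent and uniform. So $\overline S=E[S\mid T]$ has entries $r_ir_j\rho_{ij}$, where $\rho_{ij}$ is the product of the $\cos\alpha_e$ along the path from $i$ to $j$, and is $0$ if there is no path. Both $\chi$ and $\|Y\|$ are functions of $T$.

Since $\cos^2\alpha_e\le c_e$, we have $\rho_{ij}^2\le\pi_i$ for $j\notin N_i$. Put $\mu_i=\|\zeta_i\|^2/p$ and $\mu_i'=\min(\mu_i,\ell/p)$. Then $\sum\mu_i=1$ and $\sum\mu_i'\ge\Gamma$, so

$$1-\frac{\|\overline S\|^2}{\|Y\|^4}=\sum_{i,j}\mu_i\mu_j(1-\rho_{ij}^2)\ge\sum_i\mu_i'(1-\pi_i)\sum_{j\notin N_i}\mu_j'\ge\Gamma\Big(\Gamma-\frac{\ell\Delta^{\ell+1}}p\Big).$$

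On $\{\chi>0\}$ and for large $p$, the right side is at least $0.98\times0.97>15/16$. Thus $v^\top\overline Sv\le\|Y\|^2/4$ there, and conditioning on $T$ proves b).

c) By homogeneity we may assume $b^{-1}I\preceq\Sigma\preceq I$, with $b$ fixed. With probability tending to one, $b^{-1}\le\|Y\|^2/p\le3$. Hence $p^{-1}\sum\|\zeta_i\|^4=O_{\mathbb P}(1)$. Also

$$1-\Gamma\le\frac1p\sum_i\Big(\frac{\|\zeta_i\|^4}{\ell}+\|\zeta_i\|^2\pi_i\Big).$$

By the Cauchy-Schwarz inequality, it suffices to show that $p^{-1}\sum\pi_i^2\to0$ in probability. When $\|Y\|^2/p\le3$,

$$c_{ij}\le\bar c_{ij}:=1-\frac{\det(w_i,w_j)^2}{(3+\|w_i\|^2)(3+\|w_j\|^2)}.$$

Define $\bar\pi_i$ from the $\bar c_e$ in the same way as $\pi_i$. Let $E_0$ denote expectation for independent standard normal rows. Since $\bar c_e<1$ almost surely, there is a fixed $k$ with $b^2E_0\bar c_e^{\,k}\le(2\Delta)^{-2}$.

The joint density of any $j$ rows is at most $b^j$ times the standard normal density. A path of $\ell$ edges contains $\lceil\ell/2\rceil$ vertex-disjoint edges, and at most $\Delta^\ell$ such paths start at $i$. Therefore $E\bar\pi_i^k\le\Delta^\ell(2\Delta)^{-\ell}=2^{-\ell}$ for every $i$. As $0\le\bar\pi_i\le1$, this proves c). □

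*Proof of Theorem 4.2.* i) Put $\Xi=E[\chi^2\|Y\|^4]\,E\|X\|^{-2}$. For large $p$ it is positive at all parameters, since $\chi\not\equiv0$ by Lemma 4.1 c). Apply Lemma 2.2 to

$$f_j=\frac{\chi^2\|Y\|^2\langle Y_j,x\rangle}{2M_1^2\|x\|^2},\qquad g_0=\nabla_{Y_1}f_1+\nabla_{Y_2}f_2.$$

Differentiation gives

$$2\sum_j\langle Y_j,\nabla_xf_j\rangle=\frac{\chi^2\|Y\|^2}{M_1^2\|x\|^2}\Big(\|Y\|^2-2\frac{x^\top Sx}{\|x\|^2}\Big),\qquad\|g_0\|\le\frac{\chi\|Y\|^2}{2M_1\|x\|}.$$

By Lemma 4.1 b),

$$D(g_0)\ge\frac{\Xi}{4M_1^2}.\tag{4.1}$$

Next let $\eta=p^{-1/4}$, $\kappa(u)=\max(-\eta,\min(u,\eta))$ and $g_1=g_{\chi,\kappa}$. We have $q_\kappa\ge\mathbb I_{|u|<\eta}-2\eta$. For large $p$ we also have $M_1\eta\le1$, so that $(|\kappa'|+M_1|\kappa|)^2\le\mathbb I_{|u|<\eta}+3M_1\eta$. Since $M_1\ge4$, Lemma 2.3 gives

$$D(g_1)\ge\Theta-4M_1\eta\,\Xi,\qquad\text{where }\ \Theta=E\Big[\frac{\chi^2\|y\|^4}{\|X\|^2}\mathbb I_{|u|<\eta}\Big].\tag{4.2}$$

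With $t=p^{-1/8}$, define

$$g=tg_0+(1-t)g_1,\qquad\delta_p=X-(1-\omega)g.\tag{4.3}$$

By concavity of the gain, (4.1) and (4.2) give

$$D(g)\ge(1-t)\Theta+\Big(\frac t{4M_1^2}-4M_1\eta\Big)\Xi.$$

As $M_1=p^{o(1)}$, the coefficient of $\Xi$ is positive for large $p$. This proves i).

ii) Put $\tau=\operatorname{tr}\Sigma_p$. By Chebyshev's inequality, in probability,

$$\frac{\|Y_j\|^2}\tau\to1,\qquad\frac{\|X\|^2}\tau\to1+c,\qquad\frac{\langle X,\theta_p\rangle}\tau\to c,$$

and $u=O_{\mathbb P}(p^{-1/2})$. Together with Lemma 4.1 c) and Fatou's lemma, this gives

$$\liminf\frac{D(g)}\tau\ge\liminf\frac\Theta\tau\ge\frac1{1+c}.$$

On the other hand, (2.5) and the bound on $\|g_0\|$ show that $\|g-X/(1+c)\|=o_{\mathbb P}(\sqrt\tau)$. So $\|X-g-\theta_p\|^2/\tau\to c/(1+c)$ in probability, and Fatou's lemma gives $\limsup D(g)/\tau\le1/(1+c)$. The result follows from (2.2). □

## 5. Examples

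Table 1 collects consequences of Corollary 3.1 and Theorems 4.1 and 4.2. The triangulated lattice is the square lattice with one diagonal added to each cell. The graphs in the last three rows are all connected and have bounded degree, so their models all have a number of covariance parameters of order $p$. With three observations, they nevertheless behave in three different ways.

**Table 1.** The status of the sample mean, for $p\ge3$. Limits hold under the assumptions of the cited theorems.

| Graph | 2 observations | 3 observations | 4 or more |
|---|---|---|---|
| No edges | inadmissible | inadmissible | inadmissible |
| Tree of bounded degree | admissible | inadmissible; the limit $\frac{\omega+c}{1+c}$ is attained (Theorem 4.2) | inadmissible |
| Square lattice | admissible | inadmissible; every minimax estimator has limit $1$ (Theorem 4.1) | inadmissible |
| Triangulated lattice | admissible | admissible | inadmissible |

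## Conclusion

In a linear concentration model, the sample mean can be uniformly improved exactly when the extended MLE of the covariance has rank at least three with positive probability. A minimax estimator can differ from the sample mean only on that event. So the stability of the James-Stein improvement at a fixed sample size, studied in [16] for a scalar covariance, depends in general on the geometry of the covariance model.

Two questions remain open here. For three observations on an undirected graph, the rank criterion is exact, but we have not reduced it to a purely combinatorial condition. We have also not determined which graphs, beyond forests of bounded degree, allow the limit $(\omega+c)/(1+c)$ with three observations.

## 6. Appendix

The following fact is of a standard type in real algebraic geometry. We include a proof for completeness.

**Lemma 6.1.** *Let $U\subset\mathbb R^N$ be open and semialgebraic. Let $F:(0,1)\times U\to\mathbb R$ be semialgebraic, and suppose that $F(\varepsilon,v)$ has a finite limit $F_0(v)$ as $\varepsilon\to0$, for each $v\in U$. Then almost every $v\in U$ is the center of a closed ball $O$ on which $F_0$ and, for small $\varepsilon$, $F(\varepsilon,\cdot)$ are $C^1$, and $F(\varepsilon,\cdot)\to F_0$ in $C^1(O)$.*

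*Proof.* Here *generic* means outside a closed semialgebraic set of dimension less than $N$. The set where $F$ is not $C^1$ has dimension at most $N$. Its closure therefore meets $\{\varepsilon=0\}$ in dimension less than $N$. So a generic $v$ has a neighborhood $O$ such that $F$ is $C^1$ on some $(0,\varepsilon_0)\times O$.

Let $H$ be one of the functions $\arctan F$ and $\arctan(\partial F/\partial v_i)$. Its graph has dimension $N+1$, so the part of the closure of the graph lying over $\{\varepsilon=0\}$ has dimension at most $N$. For generic $v$, the set of cluster values of $H$ at $(0,v)$ is thus finite. By continuity of $H$, this set is also a nested intersection of compact intervals. Hence it is a single point $H_0(v)$. It follows that, near a generic point, $H_0$ is continuous and $H(\varepsilon,\cdot)\to H_0$ uniformly.

The semialgebraic set $\{|H_0|=\pi/2\}$ has empty interior. For $H=\arctan F$ this holds because $F_0$ is finite. In the other cases, $\partial F/\partial v_i$ would otherwise tend uniformly to $+\infty$ or to $-\infty$ on a ball. By the mean value theorem, this would contradict the convergence of $F$. So $F$ and its partial derivatives converge uniformly to finite limits near every generic point. □
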